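# WHO PAYS FOR PRIVACY: THE OPTIMAL TRADE-OFF BETWEEN AVERAGE AND GROUP PRIVACY COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential privacy (DP) raises the loss of some groups much more than that of others, and gradient variance has been proposed as the cause. It has not been known how much of this disparate impact is unavoidable. We determine it, up to a logarithmic factor, for smooth, strongly convex training with bounded condition number and bounded gradient variance. With $n$ records and $d\ge n\epsilon$ parameters, the optimal trade-off is a product law. In normalized units, the average privacy cost times the largest cost among groups of $m\ge\sqrt d/\epsilon$ people is of order $d/(nm\epsilon^2)$. Clipping at a single threshold misses this law by a polynomial factor, however the records are reweighted. We attain it with a framework that keeps the clipping bias but makes it nearly orthogonal to the gradient of every group. The framework uses no protected attributes, and its guarantee holds for all subsets of the data at once. It applies to any stable training procedure on smooth losses.

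## 1 INTRODUCTION

Private training usually clips per-sample gradients and adds noise (Abadi et al., 2016). The resulting loss in performance falls unevenly across groups (Bagdasaryan et al., 2019). The standard measure of this effect is a group's *privacy cost*: how much worse the private model serves it, in expectation, than the non-private model does (Xu et al., 2021; Esipova et al., 2023).

Our starting point is the paper *Private and Debiased Model Training* (Anonymous, n.d.). It observes that groups with larger gradient variance pay more. It proposes resampling the groups to close the gap between their costs, also when there are several protected attributes. Its evidence consists of experiments and upper bounds on gradient norms, which leaves three questions open:

*Under bounded gradient variance, what gap must every private algorithm incur? Can clipping with reweighting reach that limit? Can one model reach it for all groups, including groups that nobody has named?*

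We answer these as follows.

- We prove a lower bound on group costs for every DP algorithm, in terms of its average cost, the group size and the dimension (Theorem 2).
- We match it with an algorithm, LADDER, that never sees group memberships and covers all subsets of the data (Theorems 3 and 4). In high dimension, equalizing costs gives $m$ people out of $n$ the cost $\sqrt d/(\epsilon\sqrt{nm})$.
- We show that, in the same regime and at the same average cost, single-threshold clipping incurs at least the square root of the optimal group cost (Theorem 1).

## 2 RELATED WORK

**Clipping and Gradient Variance:** Clipping biases the solution (Song et al., 2021; Koloskova et al., 2023). The optimal *average* cost under moment bounds is known up to logarithmic factors (Kamath et al., 2022; Lowy & Razaviyayn, 2023; Asi et al., 2024). Kamath et al. (2023) showed that an accurate private mean estimator must be biased. Our Lemma 2 adapts their argument, and our main lower bound uses fingerprinting (Bun et al., 2014; 2017). The size of the bias does not determine group costs, however, because a group feels only the component along its own gradient.

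**Privacy and Fairness:** Tran et al. (2021) and Esipova et al. (2023) explain disparate impact through Taylor expansions, and the latter stress the direction of the clipping error. The closest guarantee is that of Mangold et al. (2023), who bound changes in fairness by the distance between the private and non-private models. In our setting, an argument through distance gives only the square root of the optimal high-dimensional cost. Feldman (2020) and Sanyal et al. (2022) prove lower bounds for long-tailed classification, and Xu & Chen (2026) analyze DP-SGD on two-layer networks. Zhou & Bassily (2024), Cairney-Leeming et al. (2026) and Mansouri (2026) minimize worst-group or tail risk. Those objectives do not keep each group near its own non-private loss.

LADDER borrows output perturbation (Chaudhuri et al., 2011), geometric grids of thresholds (Dong et al., 2022), telescoping corrections (Giles, 2008) and normalized gradients (Bu et al., 2023). Yu et al. (2021) also clip a subspace and its complement separately, but find the subspace from public data. The new ingredient here is a ridge filter whose matrix is never released.

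## 3 PRELIMINARY

A dataset is a list $D=(f_1,\dots,f_n)$ of losses on $\mathbb R^d$, with $n\ge3$. They come from a class $\mathcal F$ of functions with $L$-Lipschitz gradients that is closed under adding linear functions. A *group* is any nonempty $a\subseteq[n]$. Its share is $p_a=|a|/n$ and its average loss is $F_a$. We write $f_D=F_{[n]}$.

Let $\mathcal X$ be the ball of radius $R$ around the initial point $0$, and let $\mathrm{Clip}(g;C)=g\min(1,C/\|g\|)$. The symbols $\lesssim,\gtrsim$ hide absolute constants. Throughout, $0<\epsilon\le1$ and
$$N=n\epsilon,\qquad \rho=\sqrt d/N,\qquad \Lambda=\ln n,\qquad A_0=2\cdot10^6 .$$

**Definition 1 (Differential Privacy (Dwork et al., 2006))** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ and all $D,D'$ that differ by replacing one record.

**Definition 2 (Stable Trainer)** A non-private trainer $\mathcal T:\mathcal F^n\to\mathcal X$ is $S$-stable if, for all $D,D'$,
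$$\|\mathcal T(D)-\mathcal T(D')\|\le S\sup_{x\in\mathcal X}\|\nabla f_D(x)-\nabla f_{D'}(x)\|.$$

Minimizing $\mu$-strongly convex losses over $\mathcal X$ is $1/\mu$-stable. Projected gradient descent with $T$ steps of size $\eta\le2/L$ is $\eta T$-stable for convex losses, and $(e^{\eta TL}-1)/L$-stable for non-convex losses. These follow from the usual one-step recursions (Hardt et al., 2016). We write $x^*=\mathcal T(D)$ and $\kappa=LS$.

**Definition 3 (Bounded Variance)** Fix a public $\tau\ge LR$. A dataset is *admissible* if $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\tau^2$. The gradient scale $\tau_a$ of a group is given by $\tau_a^2=\sup_{x\in\mathcal X}\frac1{|a|}\sum_{i\in a}\|\nabla f_i(x)\|^2$.

For strongly convex losses, a bound on the gradient variance at the minimizer suffices. A private warm start then supplies a suitable origin and radius (Appendix A.6). Privacy never depends on admissibility.

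**Definition 4 (Privacy Cost)** For a private model $\tilde x\in\mathbb R^d$, the cost to group $a$ is $\pi_a=\mathbb EF_a(\tilde x)-F_a(x^*)$. The *average cost* is $\pi_{[n]}$, and the *gap* between two groups is $|\pi_a-\pi_{a'}|$.

Measuring $x$ in units of $S\tau$ and losses in units of $S\tau^2$, we assume from now on that
$$S=\tau=1,\qquad L=\kappa,\qquad \kappa R\le1 .$$
To recover the original units, multiply every cost by $S\tau^2$.

Our lower bounds use the *benchmark problem*. Its losses are $1$-strongly convex with $L=2$ and $R=1/2$, and its trainer minimizes $f_D$. Accuracy is required only on admissible datasets whose unconstrained minimizer lies in $\mathcal X$. The optimal average cost for such problems is of order $\rho$, up to logarithms.

For an average cost $U$ and a share $p$, define
$$B=\frac{\rho}{\sqrt{pU}},\qquad \Phi(p,U)=B\cdot\min\Big\{1,\;B+\frac1{\sqrt d}+\frac1{\sqrt{pN}}\Big\}.\tag{1}$$
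We will show that clipping forces a group cost of order $B$, and that the optimum is governed by $\Phi$.

## 4 DISPARATE IMPACT OF PRIVATE TRAINING

In this section, $p\le1/4$ and $pn$ is a positive integer.

### 4.1 DISPARATE IMPACT OF A SINGLE CLIPPING THRESHOLD

A *single-threshold method* fixes $C_0>0$ and sees the losses only through the answers
$$\frac1n\sum_iw_{t,i}\,\mathrm{Clip}(\nabla f_i(x_t);C_0)+\mathcal N(0,\sigma_t^2I),\qquad \sum_t\Big(\frac{2C_0}{n\sigma_t}\Big)^2\le\epsilon^2 .$$
The noise levels $\sigma_t$ are fixed in advance. The points $x_t\in\mathcal X$, the weights $w_{t,i}\in[0,1]$ and the output may depend arbitrarily on earlier answers and on group memberships.

**Theorem 1** *Let $\rho\le U\le n\rho^2/A_0$ and $U<1/32$. Suppose a single-threshold method has average cost at most $U$ on the benchmark problem. Then, on some benchmark dataset, two groups $a,a'$ of share $p$ satisfy $\pi_a\gtrsim B$ and $\pi_a-\pi_{a'}\gtrsim B$.*

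The proof is in Appendix A.2.

### 4.2 DISPARATE IMPACT OF EVERY PRIVATE ALGORITHM

**Theorem 2 (Unavoidable Gap)** *Let $\rho\le U\le\min\{1,n\rho^2/A_0\}$. Suppose an $(\epsilon,n^{-2})$-DP algorithm has average cost at most $U$ on the benchmark problem. Then, on some benchmark dataset, a group $a$ of share $p$ satisfies*
$$\pi_a-\pi_{[n]}\gtrsim\Phi(p,U).$$

The proof is in Appendix A.3.

**Remark 1** The hard losses are $\frac12\|x-z_i\|^2$, so all groups have the same curvature, and the gradient variance is at most $1$ at every $x$. The candidate groups are fixed in advance, so making memberships public does not help. The theorem also covers any private method that uses subsampling or releases gradient-norm statistics, which Theorem 1 does not model.

## 5 MITIGATING THE DISPARATE IMPACT

A low threshold gives little noise and much bias, and a high threshold gives the reverse. Bounded variance implies that groups can be strongly affected in only a few directions. LADDER uses high thresholds in those directions and a low threshold elsewhere. Algorithm 1 in Appendix B lists its steps.

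Fix a target $U$ with $\max\{\rho,\rho^2\}\le U\le n\rho^2$, and set
$$C=\frac{\sqrt U}{\rho}\in[1,\sqrt n],\qquad \beta=\frac1{C^2}+\frac1C\sqrt{\frac\Lambda N},\qquad \gamma=\frac{1}{\beta C}\sqrt{\frac\Lambda d}.\tag{2}$$

### 5.1 A LADDER OF CLIPPING THRESHOLDS

Let $J=\lceil\log_2\sqrt n\rceil\le2\Lambda$, $C_j=2^jC$ and $g_i=\nabla f_i(0)$. For $0\le j\le J$, let $x^{(j)}$ be the trainer's output on the losses
$$f_i(x)-\langle g_i-\mathrm{Clip}(g_i;C_j),x\rangle .$$
This clips each initial gradient and leaves the curvature unchanged. Put $\Delta_j=x^{(j)}-x^{(j-1)}$ for $j\ge1$. We release
$$y_0=x^{(0)}+\xi_0,\qquad y_j=\Delta_j+\xi_j\quad(1\le j\le J).\tag{3}$$
The $\xi_j\sim\mathcal N(0,\sigma_j^2I)$ are independent, with $\sigma_0=7C/N$ and $\sigma_j=11\sqrt J\,C_j/N$ for $j\ge1$.

### 5.2 A PRIVATE RIDGE FILTER

The sum $\sum_jy_j$ is unbiased but far too noisy. We keep only the part of each $y_j$ that changes people's losses. Let $\bar x$ be the projection of $y_0$ onto $\mathcal X$, and define
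$$u_i=\frac{\nabla f_i(\bar x)}{\|\nabla f_i(\bar x)\|+\gamma},\qquad \lambda_j=\beta^2C_j^2,\qquad t_j=\frac2{C_j}+3\sigma_j\sqrt\Lambda .$$
Let $\phi_t$ be the Huber function, whose derivative at $r$ is $r$ truncated to $[-t,t]$. For $1\le j\le J$, compute
$$w_j=\arg\min_w\ \frac{\lambda_j}2\|w\|^2+\frac1n\sum_i\phi_{t_j}(\langle u_i,w-y_j\rangle).\tag{4}$$
With $K=\sum_{j\ge1}t_j/\lambda_j$ and $\sigma_*=4K/N$, the output is
$$\tilde x=y_0+\sum_{j\ge1}w_j+\xi_*,\qquad \xi_*\sim\mathcal N(0,\sigma_*^2I).\tag{5}$$

### 5.3 PRIVACY AND COST ANALYSIS OF LADDER

**Theorem 3 (Privacy Loss)** *LADDER is $(\alpha,\alpha\epsilon^2/2)$-Rényi DP for all $\alpha>1$. When run with $\epsilon/(3\sqrt\Lambda)$ in place of $\epsilon$, it is $(\epsilon,n^{-2})$-DP.*

**Theorem 4 (Cost to Every Group)** *For every stable trainer and every admissible dataset, the following hold.*

*(i) Every group $a\subseteq[n]$ satisfies*
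$$|\pi_a|\lesssim\Gamma_a:=\kappa U+\frac{\rho}{\sqrt{p_aU}}\left[\tau_a\Big(\frac\rho{\sqrt U}+\sqrt{\frac\Lambda N}\Big)+\sqrt{\frac\Lambda d}\,\right].$$

*(ii) Every group satisfies $|\pi_a|\lesssim\kappa U+\sqrt\Lambda\,\Phi(p_a,U)$. If $\nabla f_D(x^*)=0$, the average cost is $\lesssim\kappa U$.*

*(iii) If $C^4\sqrt\Lambda\le N$, the released model itself satisfies*
$$\mathbb E\max_a\frac{|F_a(\tilde x)-F_a(x^*)|}{\Gamma_a}\lesssim1 .$$

The proofs are in Appendix A.4.

**Remark 2** Part (i) bounds a group's cost linearly in its own gradient scale $\tau_a$. Part (iii) covers groups chosen after the model is released. At $U=\rho$, its condition reads $d\ge N\sqrt\Lambda$.

## 6 THE OPTIMAL TRADE-OFF

### 6.1 AVERAGE COST AGAINST GROUP COST

Theorems 2 and 4 determine the trade-off on the benchmark problem up to a factor $O(\log n)$. It is simplest when $d\ge N$, $\rho\le p\le1/4$ and $\rho$ is below a small constant. Then $\Phi(p,U)$ is of order $B^2$ for all $\rho\le U\le\rho/\sqrt p$, so along the optimal frontier
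$$(\text{average cost})\times(\text{largest cost at share }p)\ \approx\ \frac{\rho^2}{p}=\frac{d}{n\cdot pn\cdot\epsilon^2}.$$

Table 1: Largest cost among groups of share at least $p$ in this regime, up to logarithmic factors.

| Method | At average cost $U$ | At average cost $\rho$ | Minimized over $U$ |
|---|---|---|---|
| Single threshold (lower bound) | $\rho/\sqrt{pU}$ | $(\rho/p)^{1/2}$ | $(\rho/\sqrt p)^{2/3}$ |
| LADDER (optimal) | $\rho^2/(pU)$ | $\rho/p$ | $\rho/\sqrt p$ |

When the average cost is optimal, a group of $m=pn$ people may have to pay $\sqrt d/(m\epsilon)$, the rate for training on $m$ records alone. This cost can be shifted to the rest of the population until both pay the geometric mean of the two rates.

More generally, let $W(p)$ be the minimax value of $\max_{p_a\ge p}\pi_a$ over $(\epsilon,n^{-2})$-DP algorithms on the benchmark problem.

**Corollary 1** *Let $pn$ be an integer, $1/N\le p\le1/4$ and $\sqrt d\ge A_0\epsilon$. Suppose that*
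$$U_*:=\max\Big\{\frac{\sqrt d}{N\sqrt p},\ \frac1{(pN^2)^{1/3}},\ \frac{d^{1/3}}{Np^{2/3}}\Big\}\le1 .$$
*Then $\min\{U_*,n\rho^2\}\lesssim W(p)\lesssim\Lambda\min\{U_*,n\rho^2\}$.*

### 6.2 GROUPS IN THE TEST POPULATION

**Corollary 2** *Let $\rho\le1$, and let $P$ be a distribution on $L$-smooth functions with $\mathbb E_P\|\nabla f(0)\|^2\le1$. Compute the $u_i$ from $n$ fresh draws from $P$. For an event $a$, define $p_a=P(a)>0$, and define $F_a$ and $\tau_a$ by conditional expectations under $P$. Then Theorem 3 protects both samples, and the group bounds in Theorem 4(i) and (ii) hold for every $a$.*

These functions need not be training losses. They may be any smooth evaluation metric, such as the probability assigned to a wrong label. Both corollaries are proved in Appendix A.5.

## 7 CONCLUSION

Bounded gradient variance forces some disparate impact, and we have determined how much. In high dimension the unavoidable part is polynomially smaller than what single-threshold clipping produces, and it can be reached without demographic information.

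The results are theoretical and concern smooth metrics rather than zero–one accuracy. For non-convex training, the stability constant can grow exponentially with training time. The sharp dependence on $\kappa$, and the trade-off under higher moment bounds, remain open.

## A THEORETICAL RESULTS

### A.1 NOTATION FOR THE LOWER BOUNDS

A *record at $z$* is the loss $\frac12\|x-z\|^2$. Unspecified records are at $0$. Write $b=x^*-\mathbb E\tilde x$. If a group consists of such records and has mean $\bar z_a$, expanding the square gives
$$\pi_a=\tfrac12\mathbb E\|\tilde x-x^*\|^2+\langle\bar z_a-x^*,b\rangle.\tag{6}$$
If all records have this form, then $x^*=\bar z$ and the first term is $\pi_{[n]}$.

Put $C=\sqrt U/\rho$. The hypotheses of both lower bounds give
$$1\le C\le\sqrt{n/A_0},\qquad 1/C\le\sqrt U,\qquad \sqrt{U/d}=C/N .$$
For $C'\in[1,\sqrt{n/A_0}]$, define
$$m=\Big\lfloor\frac n{A_0C'^2}\Big\rfloor\ge1,\qquad M=\sqrt{\frac n{2m}},\qquad s=\frac{mM}n=\sqrt{\frac m{2n}} .$$
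Thus $m$ records of norm $M$ contribute $1/2$ to the second moment. Direct calculation gives
$$\frac1{3000C'}\le s\le\frac1{2000C'},\qquad \frac{mC'}n\le\frac s{1000},\qquad M=\frac1{2s}.\tag{7}$$
We take $C'=C$ unless stated otherwise. All datasets constructed below are benchmark datasets.

### A.2 PROOF OF THEOREM 1

**The threshold is at most $3C$.** Let $r=\min\{C_0/N,1/(2\sqrt d)\}$. Place all records at one point $z$, drawn uniformly from $\{\pm r\}^d$.

Clipping is $1$-Lipschitz, so flipping a coordinate of $z$ moves the conditional mean of each answer by at most $2r$. By the chain rule, the two transcripts have KL divergence at most
$$\sum_t\frac{2r^2}{\sigma_t^2}\le\frac{r^2N^2}{2C_0^2}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign of $z$ is therefore missed with probability at least $1/4$, which gives $U\ge dr^2/8$. Since $U<1/32$, we must have $r=C_0/N$. Hence $C_0\le\sqrt8\,C\le3C$.

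**Two datasets with the same answers.** Let $h=1/(2\sqrt p)\ge1$. Place $pn$ records at each of $\pm he_1$, forming two groups. Give $m$ further records the loss $\frac c2\|x-\frac M2e_1\|^2$, where $c=1$ in one dataset and $c=2$ in the other.

Since $M/2\ge500C$, these $m$ gradients are clipped everywhere on $\mathcal X$. Their clipped values do not depend on $c$, so the output has the same law on both datasets.

The two minimizers are $\frac s2e_1$ and $\frac s{1+m/n}e_1$, at distance at least $0.4s$. On one dataset, therefore, $|b_1|\ge s/5$. By (6), one of the two groups has cost at least $(h-s)s/5\gtrsim B$. It exceeds the cost of the other by $2h|b_1|\gtrsim B$. ∎

### A.3 PROOF OF THEOREM 2

All records in this proof have the form $\frac12\|x-z\|^2$. On benchmark datasets, $\mathbb E\|\tilde x-\bar z\|^2\le2U$, and hence $\mathbb E\|\tilde x\|^2\le9$.

**Lemma 1** *Let two such datasets $D,D'$ differ in $q\le1/\epsilon$ records. Let $X$ be $\langle v,\tilde x\rangle$ or $|\langle v,\tilde x\rangle|$, where $\|v\|\le1$. Then*
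$$|\mathbb E_{D'}X-\mathbb E_DX|\le2q\epsilon\,\mathbb E_D|X|+10q/n .$$

*Proof.* Let $\nu,\nu'$ be the output densities with respect to a common measure. Pointwise,
$$|\nu'-\nu|\le(e^{q\epsilon}-1)\nu+(\nu'-e^{q\epsilon}\nu)_++(\nu-e^{q\epsilon}\nu')_+ .$$
By group privacy, each of the last two terms has mass at most $eq/n^2$. They are dominated by $\nu'$ and $\nu$ respectively. By Cauchy–Schwarz, the integral of $|X|$ against each is at most $3\sqrt{eq}/n\le5q/n$. Finally, $e^{q\epsilon}-1\le2q\epsilon$. ∎

**Lemma 2** *Fix $C'$ with $m\le1/\epsilon$. Suppose $D$ has mean $0$ and second moment at most $1/2$. Suppose its nonzero records lie in the union of two groups of share $p$ with means $\pm he_j$, where $h\ge2s$. If $\mathbb E_D|\tilde x_j|\le60C'/N$, then on some benchmark dataset one of these groups has $\pi_a-\pi_{[n]}\gtrsim h/C'$.*

*Proof.* Form $D'$ by moving $m$ records outside the two groups from $0$ to $Me_j$. The mean moves by $se_j$. By Lemma 1 and (7), $\mathbb E\tilde x_j$ moves by at most $130mC'/n\le0.13s$. So $|b_j|\ge s/3$ on $D$ or on $D'$. On that dataset, (6) gives one of the groups $\pi_a-\pi_{[n]}\ge(h-s)s/3\ge hs/6$. ∎

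We now prove three lower bounds on $\pi_a-\pi_{[n]}$.

**Step 1: the bound $B\min\{1,B\}$.** Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $v_1,\dots,v_m\in\{\pm1\}^d$ with independent entries and mean $\theta$. Let $m_1=\min\{m,pn\}$. Put $M_i=\sqrt{n/(2m_1)}$ for $i\le m_1$, and $M_i=M$ for $m_1<i\le m$. Place record $i$ at $M_iv_i/\sqrt d$. The second moment is at most $1$, and
$$s\le\frac1n\sum_iM_i\le2s,\qquad\|\bar z\|\le2s .$$

Let $T_i=\mathbb E\langle\tilde x,v_i-\theta\rangle$, where the expectation includes the random data. Let $\tilde x'$ be the output when record $i$ is moved to $0$. Given $\theta$, it is independent of $v_i$. Thus $\langle\tilde x',v_i-\theta\rangle$ has mean zero, and
$$\mathbb E|\langle\tilde x',v_i-\theta\rangle|\le(\mathbb E\|\tilde x'\|^2)^{1/2}\le\sqrt{2U}+2s\le2\sqrt U .$$
Apply Lemma 1 conditionally on $\theta$ and the data, with $v=(v_i-\theta)/(2\sqrt d)$, and average. This gives
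$$|T_i|\le4\epsilon\sqrt U+20\sqrt d/n\le24\sqrt d\,C/n .$$

Next we use the fingerprinting identity. Let $G_j(\theta)=\mathbb E[\tilde x_j\mid\theta]$, a polynomial in $\theta$. Differentiating the likelihood gives
$$\mathbb E\Big[\tilde x_j\sum_i(v_{ij}-\theta_j)\,\Big|\,\theta\Big]=(1-\theta_j^2)\,\partial_jG_j(\theta).$$
Integrating by parts and summing over $j$ yields $\sum_iT_i=2\,\mathbb E\langle\tilde x,\theta\rangle$. Consequently,
$$\frac{|\mathbb E\langle\tilde x,v_i\rangle|}{\sqrt d}=\frac{|T_i+\frac12\sum_lT_l|}{\sqrt d}\le\frac{36mC}n\le0.036s .$$
Since $\mathbb E\langle v_l,v_i\rangle\ge d/3$ for every $l$, we also have $s/3\le\mathbb E\langle\bar z,v_i\rangle/\sqrt d\le2s$. Hence
$$\zeta_i:=\mathbb E\langle v_i,\bar z-\tilde x\rangle/\sqrt d\in[s/4,\,3s].$$

Let $a$ be the first $pn$ records. By (6), the average of $\pi_a-\pi_{[n]}$ over the random data is
$$\frac1{pn}\sum_{i\le m_1}M_i\zeta_i-\frac1n\sum_{i\le m}M_i\zeta_i .$$
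If $m\le pn$, this is at least $(1/p-1)s^2/4\gtrsim B^2$. Otherwise, it is at least $s/(4\sqrt{2p})-6s^2\gtrsim B$. Some realization of the data attains the average.

**Step 2: the bound $B\min\{1,(pN)^{-1/2}\}$.** If $C^2\le N$, then $(pN)^{-1/2}\le B$ and Step 1 suffices. So assume $C^2>N$, which gives $m\le1/\epsilon$.

On the all-zero dataset, some coordinate $j$ has $\mathbb E|\tilde x_j|\le\sqrt{2U/d}=\sqrt2\,C/N$. Let $q=\min\{pn,\lfloor1/\epsilon\rfloor\}$. Form $D$ by placing $q$ records at each of $\pm\sqrt{n/(4q)}\,e_j$. Two applications of Lemma 1 give
$$\mathbb E_D|\tilde x_j|\le9\sqrt2\,C/N+40/N\le60C/N .$$
Pad each set of $q$ records with zero records to size $pn$. The two group means are $\pm he_j$, where
$$h=\frac1p\sqrt{\frac q{4n}}\ge\frac1{\sqrt p}\min\Big\{\frac12,\frac1{\sqrt{8pN}}\Big\}\ge\frac1C\ge2s .$$
Lemma 2 gives the claim.

**Step 3: the bound $B/\sqrt d$.** If $d>pN$, Step 2 suffices. Otherwise put
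$$k=\lceil A_0dC^2/n\rceil\le d\le pn,\qquad C'=C\sqrt{d/k}\in[1,\sqrt{n/A_0}].$$
If $k\ge2$, then $k<2A_0dC^2/n$, so $m=1$. If $k=1$, then $C'^2=N^2U\ge N$. In both cases $m\le1/\epsilon$.

Let $H$ be a power of two with $pn<H\le2pn$. Take $k$ non-constant columns of the Sylvester–Hadamard matrix of order $H$. They are orthogonal, and each sums to zero. Form $D$ by placing $H$ records at the resulting rows, scaled by $\sqrt{n/(2Hk)}$, in the first $k$ coordinates.

This dataset has mean $0$ and second moment $1/2$. Some $j\le k$ therefore has $\mathbb E_D|\tilde x_j|\le\sqrt{2U/k}=\sqrt2\,C'/N$. Split the $H$ records by the sign of coordinate $j$, and pad each half with zero records to size $pn$. By orthogonality, the group means are $\pm he_j$, where
$$h=\frac H{2pn}\sqrt{\frac n{2Hk}}\ge\frac1{\sqrt{8pk}} .$$
If $k\ge2$, then $h\ge\sqrt{2/n}=2s$. If $k=1$, then $h\ge1/\sqrt2\ge2s$. Lemma 2 gives a gap $\gtrsim1/(C'\sqrt{pk})=B/\sqrt d$.

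The three bounds sum to at least $\Phi(p,U)$, so the largest of them proves the theorem. ∎

### A.4 PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3.** We use three facts from Mironov (2017):

- Gaussian noise of scale $\sigma$ on a query of sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/(2\sigma^2))$-Rényi DP.
- These losses add under adaptive composition.
- $(\alpha,r)$-Rényi DP implies $(r+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP.

On $\mathcal X$, each level-$j$ loss has gradient norm at most $C_j+\kappa R\le2C_j$. By stability, $x^{(j)}$ has sensitivity at most $4C_j/n$. Hence $\Delta_j$ has sensitivity at most $6C_j/n$.

Now fix $y_0,\dots,y_J$. Then $u_i$ depends only on record $i$, and $\|u_i\|\le1$. Replacing one record changes the gradient of the $\lambda_j$-strongly convex objective (4) by at most $2t_j/n$. So $\sum_jw_j$ has sensitivity at most $2K/n$.

The squared ratios of sensitivity to noise sum to at most $(\frac{16}{49}+\frac{36}{121}+\frac14)\epsilon^2\le\epsilon^2$. This proves the first claim. Optimizing $\alpha$ gives $(\epsilon^2/2+2\epsilon\sqrt\Lambda,\,n^{-2})$-DP, which implies the second. ∎

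**Proof of Theorem 4.** Sums over $j$ run from $1$ to $J$. We use $dC^2/N^2=U$ and $C^{-2}\le U$ throughout.

**Step 1: the increments are small.** Admissibility gives $\|g_i\|\le\sqrt n\le C_J$, so $x^{(J)}=x^*$. Levels $j$ and $j-1$ treat record $i$ differently only if $\|g_i\|>C_j/2$. In that case its gradients differ by at most $C_j/2$. By stability,
$$\|\Delta_j\|\le\frac{C_j}{2n}\,\#\{i:\|g_i\|>C_j/2\}.$$
Markov's inequality and a geometric sum give
$$\|\Delta_j\|\le\frac2{C_j},\qquad\sum_jC_j\|\Delta_j\|\le\frac1n\sum_i\ \sum_{j:\,C_j<2\|g_i\|}\frac{C_j^2}2\le\frac83 .\tag{8}$$
By the choice of $\beta$, we also have
$$K\le\frac1{\beta^2C^3}+\frac{47\Lambda}{N\beta^2C}\le48C.\tag{9}$$

**Step 2: the filter is almost linear.** Condition on $y_0$. Define
$$A=\frac1n\sum_iu_iu_i^\top,\qquad Q_j=A(A+\lambda_jI)^{-1}.$$
Since $\|\nabla f_i(\bar x)\|\le\|g_i\|+1$, we have $\operatorname{tr}A\le\min\{1,4/\gamma^2\}$.

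The point $Q_jy_j$ minimizes (4) with $\phi_{t_j}(r)$ replaced by $r^2/2$. Let $r_{ij}=\langle u_i,(Q_j-I)y_j\rangle$. At $Q_jy_j$, the gradient of the true objective has norm at most $\frac1n\sum_i(|r_{ij}|-t_j)_+$. By strong convexity,
$$\|w_j-Q_jy_j\|\le\frac1{n\lambda_j}\sum_i(|r_{ij}|-t_j)_+ .$$
Each $r_{ij}$ is Gaussian, with mean at most $2/C_j$ in absolute value and variance at most $\sigma_j^2$. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. So each summand has $L^2$ norm at most $\sigma_j/n^2$.

Put $e=\sum_j(w_j-Q_jy_j)$. By (9) and $C\le\sqrt n$,
$$(\mathbb E\|e\|^2)^{1/2}\le\frac K{3n^2}\le\frac{16}{C^2}\le16\beta.\tag{10}$$

**Step 3: bias and noise.** From (3) and (5),
$$\tilde x-x^*=\xi-b+e,\qquad \xi=\xi_0+\xi_*+\sum_jQ_j\xi_j,\qquad b=\sum_j(I-Q_j)\Delta_j .$$
The only randomness in $Q_j$ comes from $\xi_0$, so $\mathbb E\xi=0$.

For $\omega\ge0$, we have $\sqrt\omega\,\lambda_j/(\omega+\lambda_j)\le\sqrt{\lambda_j}/2=\beta C_j/2$. Applying this to the eigenvalues of $A$ and using (8),
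$$\|b\|\le2/C,\qquad\|A^{1/2}b\|\le2\beta.\tag{11}$$

The $\lambda_j$ grow by a factor of $4$. Hence, for $\omega\ge0$,
$$\sum_j\frac{\lambda_j\omega^2}{(\omega+\lambda_j)^2}\le\sum_{\lambda_j\le\omega}\lambda_j+\sum_{\lambda_j>\omega}\frac{\omega^2}{\lambda_j}\le\frac83\,\omega .$$
Since $\sigma_j^2=121J\lambda_j/(\beta N)^2$, summing over the eigenvalues of $A$ gives
$$\mathbb E\Big\|\sum_jQ_j\xi_j\Big\|^2\lesssim\frac{\Lambda\,\mathbb E\operatorname{tr}A}{\beta^2N^2}\lesssim\frac\Lambda{\gamma^2\beta^2N^2}=U.\tag{12}$$
By (9), $d\sigma_0^2+d\sigma_*^2\lesssim U$. Also $\|\bar x-x^*\|\le\|\xi_0\|+2/C$. Therefore
$$\mathbb E\|\tilde x-x^*\|^2\lesssim U,\qquad\mathbb E\|\bar x-x^*\|^2\lesssim U,\qquad\mathbb E\|e-b\|^2\lesssim C^{-2}\le U.\tag{13}$$

**Step 4: one matrix controls all groups.** Write $\nabla f_i(\bar x)=(\|\nabla f_i(\bar x)\|+\gamma)u_i$. For every group $a$ and every vector $v$, Cauchy–Schwarz gives
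$$|\langle\nabla F_a(\bar x),v\rangle|\le(\tau_a+\gamma)\Big(\frac1{|a|}\sum_{i=1}^n\langle u_i,v\rangle^2\Big)^{1/2}=\frac{\tau_a+\gamma}{\sqrt{p_a}}\,\|A^{1/2}v\|.\tag{14}$$

By smoothness, $\mathbb E\xi=0$ and (13),
$$\pi_a=\mathbb E\langle\nabla F_a(x^*),e-b\rangle+O(\kappa U)=\mathbb E\langle\nabla F_a(\bar x),e-b\rangle+O(\kappa U).\tag{15}$$
Combining (10), (11), (14) and $\|A\|\le1$,
$$|\pi_a|\lesssim\kappa U+(\tau_a+\gamma)\beta/\sqrt{p_a}=\Gamma_a .$$
This proves (i).

For (ii), admissibility gives $\tau_a\le p_a^{-1/2}+1\le2p_a^{-1/2}$. With $B=1/(C\sqrt{p_a})$, part (i) becomes
$$|\pi_a|\lesssim\kappa U+B\Big(B+\sqrt{\frac{\Lambda}{p_aN}}+\sqrt{\frac\Lambda d}\Big).$$
The linear term in (15) is also at most $\tau_a\,\mathbb E\|e-b\|\lesssim B$ in absolute value. Taking the smaller bound gives the claim about $\Phi$. If $\nabla f_D(x^*)=0$, the first equality in (15) bounds the average cost.

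**Step 5: the released model.** Put $v=\tilde x-x^*-\xi_0$. By smoothness,
$$|F_a(\tilde x)-F_a(x^*)|\le|\langle\nabla F_a(x^*),\xi_0\rangle|+|\langle\nabla F_a(\bar x),v\rangle|+\kappa\|\bar x-x^*\|\|v\|+\tfrac\kappa2\|\tilde x-x^*\|^2 .$$
The last two terms do not depend on $a$, and their expectation is $O(\kappa U)$.

Inequality (14) also holds at $x^*$, with the analogous matrix $A_*$, which is deterministic and has trace at most $1$. So the first two terms are at most $(\tau_a+\gamma)Y/\sqrt{p_a}$, where $Y=\|A_*^{1/2}\xi_0\|+\|A^{1/2}v\|$ does not depend on $a$.

Use (10), (11) and the first inequality of (12) with $\operatorname{tr}A\le1$. They give
$$\mathbb EY\lesssim\frac CN+\frac{\sqrt\Lambda}{\beta N}+\beta .$$
Since $\beta\ge C^{-2}$, this is $O(\beta)$ when $C^4\sqrt\Lambda\le N$. This proves (iii). ∎

### A.5 PROOFS OF THE COROLLARIES

**Corollary 1.** Call the three terms in the maximum $U_1,U_2,U_3$. Then
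$$B^2=\frac{U_1^2}{U},\qquad \frac B{\sqrt d}=\frac{U_2^{3/2}}{\sqrt U},\qquad \frac B{\sqrt{pN}}=\frac{U_3^{3/2}}{\sqrt U}.$$
At $U=U_*$, each of $B$, $d^{-1/2}$ and $(pN)^{-1/2}$ is at most $1$. Hence $U_*\le\Phi(p,U_*)\le3U_*$.

For the lower bound, let $U=\min\{U_*,n\rho^2/A_0\}\ge\rho$. If the average cost exceeds $U$ on some dataset, take $a=[n]$. Otherwise, Theorem 2 gives a group with cost $\gtrsim\Phi(p,U)\ge\Phi(p,U_*)\ge U_*$.

For the upper bound, use the privacy parameter $\epsilon/(3\sqrt\Lambda)$. If $U_*\le n\rho^2$, run LADDER with target $9\Lambda U_*$. This leaves $B$ unchanged and multiplies $\Phi$ by $O(\Lambda^{1/4})$, so Theorem 4(ii) gives $O(\Lambda U_*)$. If $U_*>n\rho^2$, output $y_0$ with $C=\sqrt n$. This output is unbiased, so every group has cost at most $\kappa d\sigma_0^2/2\lesssim\Lambda n\rho^2$. ∎

**Corollary 2.** The privacy proof is unchanged. Steps 1–3 of Theorem 4 also hold, now with $\mathbb E\operatorname{tr}A\le4/\gamma^2$. Given $\bar x$, inequality (14) holds for population groups with $A_P=\mathbb E_P\,uu^\top$ in place of $A$. It remains to show that $\mathbb E\|A_P^{1/2}b\|\lesssim\beta$.

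We use the matrix Chernoff bound (Tropp, 2012). For $n$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $r$, their average has an eigenvalue below $1/2$ with probability at most $de^{-n/(8r)}$.

Let $t=80\Lambda/n$. If $t\le1$, apply this bound to
$$(A_P+tI)^{-1/2}(u_iu_i^\top+tI)(A_P+tI)^{-1/2},$$
with $r=2/t$. Since $d\le n^2$, we get $A_P\preceq2A+tI$ with probability at least $1-n^{-3}$. If $t>1$, this matrix inequality always holds. By (11),
$$\mathbb E\|A_P^{1/2}b\|\lesssim\beta+\sqrt t/C+n^{-3}\lesssim\beta.\qquad∎$$

### A.6 FROM GRADIENT VARIANCE TO ADMISSIBILITY

Here we use the original units.

**Lemma 3** *Let the losses be $\mu$-strongly convex, with $\kappa=L/\mu$. Suppose the minimizer satisfies $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\tau_0^2$ and $\|x^*\|\le R_0$, where $R_0>\tau_0/L$. Put $T=\lceil\log_2(LR_0/\tau_0)\rceil$, let $\varphi\in(0,1)$, and suppose*
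$$n\epsilon\ge64\kappa^2\sqrt T\big(\sqrt d+\sqrt{2\ln(T/\varphi)}\big).$$
*Then an $(\alpha,\alpha\epsilon^2/2)$-Rényi DP procedure finds, with probability at least $1-\varphi$, a point within $\tau_0/L$ of $x^*$. With that point as origin, the dataset is admissible for $R=\tau_0/L$ and $\tau=2\tau_0$.*

*Proof.* Suppose $x^*$ is within $r\ge\tau_0/L$ of the current center. The root-mean-square gradient there is at most $2Lr$. Clip as in Section 5.1 at threshold $\bar C=4\kappa Lr$, and minimize over the ball of radius $r$.

Since $(t-\bar C)_+\le t^2/(4\bar C)$, the result is within $(2Lr)^2/(4\mu\bar C)=r/4$ of $x^*$. On all datasets, its sensitivity is at most $4\bar C/(\mu n)=16\kappa^2r/n$.

Add Gaussian noise of scale $16\kappa^2r\sqrt T/(n\epsilon)$ to obtain the next center. By Gaussian concentration, the noise has norm at most $r/4$ with probability at least $1-\varphi/T$. The radius can thus be halved. Repeating $T$ times and composing proves the lemma. ∎

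## B ALGORITHM

**Algorithm 1** LADDER

**Input:** dataset $D$, stable trainer $\mathcal T$, privacy parameter $\epsilon$, target average cost $U$

1. Set $C,\beta,\gamma$ by (2), and set $J=\lceil\log_2\sqrt n\rceil$.
2. For $j=0,\dots,J$, run $\mathcal T$ with initial gradients clipped at $2^jC$ to obtain $x^{(j)}$.
3. Release the noisy base model $y_0$ and increments $y_1,\dots,y_J$ by (3).
4. Project $y_0$ onto $\mathcal X$ and compute the normalized gradients $u_i$ there.
5. For $j=1,\dots,J$, solve the ridge–Huber problem (4) for $w_j$.
6. **Return** $\tilde x=y_0+\sum_jw_j+\xi_*$, as in (5).
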